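# Optimal Horizon Dependence for Projection-Free Adversarial DR-Submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the $\alpha$-regret of adversarial continuous DR-submodular maximization depends on the horizon $T$ in all sixteen settings of Pedramfar, Nadew, Quinn and Aggarwal (2024). One Frank-Wolfe type method, with one feasible query and at most one linear optimization per round, has $\alpha$-regret $O(M+\sigma\sqrt T)$. Here $M$ bounds the rewards, $\sigma$ is the noise level, and the hidden factor is polynomial in the dimension and in the aspect ratio of the feasible set. With exact feedback, including bandit feedback, the regret is therefore bounded independently of $T$. With $T^\beta$ queries per round the noise term falls to $\sigma T^{(1-\beta)/2}$. We prove that these exponents are optimal. The best earlier bandit exponents were $2/3$, $3/4$ and $4/5$, depending on the setting, even for methods that are not projection-free. Our bounds involve no Lipschitz or smoothness constants.

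## 1 Introduction

Continuous DR-submodular functions model diminishing returns in problems such as budget allocation, revenue maximization and mean-field inference. In the adversarial version, an optimizer repeatedly picks a point of a convex set and earns the value of an unknown function there. It then sees a noisy gradient or value, either at feasible points of its choice (full information) or only at its action (semi-bandit and bandit feedback). Exact maximization is hard, so the optimizer competes with a fraction $\alpha$ of the best fixed action.

Pedramfar et al. (2024) treated four classes of problems under four feedback models, using only linear optimization over the feasible set. With one query per round, their regret bounds range from $T^{2/3}$ to $T^{5/6}$. Later work lowered these exponents by using projections, separation oracles or convex subproblems. To our knowledge, $\sqrt T$ bandit regret has not been obtained by a polynomial-time method in any of the four classes, and $\sqrt T$ semi-bandit regret is known in only one.

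Three costs keep the exponents above $1/2$: smoothing the objective, playing exploratory points, and replacing projections by Frank-Wolfe steps. We show that each can be bounded by a small fraction of the optimal reward. We also show that the ratios $1-1/e$, $1/2$ and $(1-h)/4$ can be raised by an inverse polynomial in the dimension $d$, online and with feasible queries. This margin pays for all three costs, so neither the smoothing radius nor the exploration rate has to shrink with $T$.

**Table 1.** Exponent of $T$ in the $\alpha$-regret. Classes (A)–(D) are defined in Section 3. Full-information algorithms may use $T^\beta$ queries per round. The third column includes methods that need more than linear optimization; Appendix A gives the sources.

| Feedback | Pedramfar et al. (2024) | Best earlier, one query | Here, noisy | Here, exact |
|---|---|---|---|---|
| Full information, $\nabla F$ | $\frac{2-\beta}3$, $\beta\le\frac12$ | $1/2$ | $\frac{1-\beta}2$, $\beta\le1$ | $0$ |
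| Full information, $F$ | $\frac{4-\beta}5$, $\beta\le\frac14$ | $2/3$ (A, C, D); $3/4$ (B) | $\frac{1-\beta}2$, $\beta\le1$ | $0$ |
| Semi-bandit | $3/4$ | $2/3$ (A, B, D); $1/2$ (C) | $1/2$ | $0$ |
| Bandit | $5/6$ | $3/4$ (A, D); $4/5$ (B); $2/3$ (C) | $1/2$ | $0$ |

Our contributions are as follows.

1. Under full information we obtain regret $O(M+\sigma T^{(1-\beta)/2})$ with either oracle, using at most one linear optimization per round (Theorem 1).
2. Under semi-bandit and bandit feedback we obtain $O(M+\sigma\sqrt T)$ (Theorem 2). The regret is bounded for exact feedback, and also for bounded non-negative value observations such as Bernoulli rewards.
3. We prove lower bounds with the same dependence on $T$, $\beta$, $M$ and $\sigma$ (Theorem 3).

The idea of spending a gap in the approximation ratio on exploration comes from work on discrete bandits by Nikolaou and Terzi (2026) and Quinn and Aggarwal (2026). The technical novelties here are (i) inequalities that create such a gap over general convex sets, (ii) a multiplicative analysis of smoothing, and (iii) a Frank-Wolfe learner whose error is proportional to the rewards and which handles an extra constraint through the original linear oracle. For non-monotone functions over downward-closed sets, we use an inequality of Aggarwal and Lu (2026) and reach their ratio $0.4013$ in place of $1/e$.

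The improvement is in the horizon. Our constants are large polynomials in $d$ and the aspect ratio (Table 2), whereas several earlier gradient-feedback bounds are dimension-free. Earlier bounds remain better when $T$ is small relative to these polynomials.

## 2 Background and Notation

Vector inequalities, the join $\vee$, the meet $\wedge$ and the product $\odot$ are coordinate-wise. The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$-th basis vector, and $a_+=\max\{a,0\}$. A continuously differentiable $F:[0,1]^d\to\mathbb R$ is *DR-submodular* if $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$. Let $\mathcal F$ be the class of non-negative such functions.

The feasible set $\mathcal K\subseteq[0,1]^d$ is compact and convex, with dimension $d'\ge1$ and diameter at most $D$. Let $\mathcal L_0$ be the linear space parallel to its affine hull, $P$ the orthogonal projection matrix onto $\mathcal L_0$, and $\mathbb B$ the closed unit ball of $\mathcal L_0$.

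We are given a linear optimization oracle for $\mathcal K$, and a point $c$ and radius $r>0$ with $c+r\mathbb B\subseteq\mathcal K$. Pedramfar et al. (2024) use such a ball for value oracles; we use it for both oracles. The *aspect ratio* is $\kappa=D/r\ge2$. Since the ball lies in the non-negative orthant,
$$
\|Pe_i\|\le c_i/r,\qquad\text{and so}\qquad x_i=c_i+\langle Pe_i,x-c\rangle\le(1+\kappa)c_i\quad(x\in\mathcal K).\tag{1}
$$
A coordinate with $c_i=0$ thus vanishes on $\mathcal K$. We delete such coordinates and assume that every $c_i$ is positive.

### 2.1 Problem Setup

An oblivious adversary fixes $F_1,\dots,F_T$. In round $t$ the optimizer plays $y_t\in\mathcal K$ and then queries an oracle for $F_t$. Under *full information* it may make $Q$ queries at points of $\mathcal K$. Under *semi-bandit* or *bandit* feedback it receives one gradient or one value, respectively, at $y_t$.

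**Assumption 1.** Each $F_t$ lies in $\mathcal F$ and is at most $M$ on $\mathcal K$. Conditionally on everything preceding the answer to a query at $x$, the answer is unbiased and satisfies
$$
\mathbb E\|\tilde\nabla F_t(x)-\nabla F_t(x)\|^2\le\sigma^2\quad\text{(gradient oracle)},\qquad
\mathbb E\,\tilde F_t(x)^2\le MF_t(x)+\sigma^2\quad\text{(value oracle)}.
$$

**Remark 1.** This covers the bounded, non-oblivious oracles of Pedramfar et al. (2024): take $\sigma$ to be the bound on the oracle. Exact oracles have $\sigma=0$, and so does any unbiased value oracle with answers in $[0,M]$.

The $\alpha$-regret is
$$
\mathcal R_\alpha=\alpha\,\mathrm{OPT}-\sum_{t=1}^TF_t(y_t),\qquad \mathrm{OPT}=\max_{y\in\mathcal K}\sum_{t=1}^TF_t(y).
$$
It is non-decreasing in $\alpha$. We write $V_t=\max_{\mathcal K}F_t\le M$.

## 3 Proposed Algorithms

We use the four classes of Pedramfar et al. (2024), together with a subclass of (A) that has better constants. Each has a ratio $\alpha$ and a margin $\gamma$. In class (D) we are given $\underline u\in\arg\min_{x\in\mathcal K}\|x\|_\infty$, and $h=\|\underline u\|_\infty$.

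| Class | Functions | Feasible set | $\alpha$ | $\gamma$ |
|---|---|---|---|---|
| (A) | monotone | contains $0$ | $1-1/e$ | $1/(192d^3)$ |
| (A↓) | monotone | downward-closed, contains $0$ | $1-1/e$ | $1/(64d)$ |
| (B) | all of $\mathcal F$ | downward-closed, contains $0$ | $0.4013$ | $3\cdot10^{-6}$ |
| (C) | monotone | general | $1/2$ | $1/(64d)$ |
| (D) | all of $\mathcal F$ | general | $(1-h)/4$ | $1/(64d)$ |

Let $\omega=d$ in class (B) and $\omega=1$ otherwise. The following parameters do not depend on $T$:
$$
\varepsilon=\frac\gamma6,\qquad \xi=\frac{\varepsilon}{8d^2},\qquad \Lambda=\frac{4\omega}{\varepsilon r},\qquad \mu=\frac1{128D^2\Lambda^4}.
$$

### 3.1 Full Information

Algorithm 1 combines four ideas.

**1. Offline bounds with an anchor.** Some coordinate of the comparator accounts for a $1/d$ share of its value, even without monotonicity (Lemma 3). A point that overlaps the comparator in this coordinate satisfies a stronger first-order bound. We guess the coordinate and its size, in the spirit of partial enumeration (Sviridenko, 2004). The set of guesses, or *anchors*, is
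$$
\mathcal J=\bigl\{(i,\theta): i\in[d],\ \theta\in\{\tfrac12,\tfrac14,\tfrac18,\dots\},\ \varepsilon c_i/2\le\theta\le(1+\kappa)c_i\bigr\}.
$$
Its size $N$ is at most $d\log_2(6\kappa/\varepsilon)$. A point $y$ *matches* $(i,\theta)$ if $\theta<y_i\le2\theta$. For an anchor and a point $x\in\mathcal K$, define the shortfall $s$ and the vector $b$ by
$$
s=(1-x_i/\theta)_+,\qquad b=\min\{x_i,\theta\}\,e_i=(1-s)\theta e_i.
$$
Class (B) needs no guess. There we use one dummy anchor, which every point matches, and set $N=1$ and $s=0$.

An anchor and a point $x$ determine an *action* $a$, a random *probe* $q$ and a *weight* $W$. With $\tau$ uniform on $[0,1]$, the rules are as follows.

| Class | $a$ | $q$ | $W$ |
|---|---|---|---|
| (A) | $x$ | $\tau x$ | $e^{\tau-1}-\frac{1}{48d^2}e^{\tau-1/(2d)}\mathbf 1[\tau<\frac1{2d}]$ |
| (A↓) | $x$ | $b+\tau(x-b)$ | $e^{\tau-1}$ |
| (C) | $x$ | $x$ | $1/2$ |
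| (D) | $(\underline u+x)/2$ | $\underline u+\frac\tau2(x-\underline u)$ | $(2-\tau)^{-3}$ |

For a scalar weight, $W\odot v$ means $Wv$. In class (B) the action is random and the weight is a vector; Appendix C gives the rule. In every class $a,q\in\mathcal K$, and the entries of $W$ lie in $[0,\omega]$. Lemma 4 bounds the approximation gap of $a$ in terms of the weighted gradient at $q$.

**2. Multiplicative smoothing.** Define
$$
\phi(x,u)=(1-\varepsilon)x+\varepsilon\bigl(c+\tfrac r2u\bigr),\qquad G_t(x)=\mathbb E_{u\sim\mathrm{Unif}(\mathbb B)}F_t(\phi(x,u)).
$$
Smoothing is usually charged an additive error of order $\varepsilon$ per round. We use instead that $G_t\ge(1-\varepsilon)^2F_t$.

To estimate the gradient at $q\in\mathcal K$, draw $u$ uniformly from $\mathbb B$ for a gradient oracle, or from the unit sphere of $\mathcal L_0$ for a value oracle. Query the point $\phi(q,u)\in\mathcal K$ and set
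$$
\hat\nabla=\begin{cases}(1-\varepsilon)P\tilde\nabla F_t(\phi(q,u))&\text{gradient oracle},\\ (1-\varepsilon)\frac{2d'}{\varepsilon r}\tilde F_t(\phi(q,u))\,u&\text{value oracle}.\end{cases}\tag{2}
$$
The second line is the one-point estimator of Flaxman et al. (2005).

**3. One Frank-Wolfe step per update.** Each anchor keeps a state $(x,z)\in\mathcal K\times\mathbb R^d$, where $z$ stores movement that has not yet been carried out. On an input vector $\hat\psi$, the operation $\mathrm{FW}(x,z,\hat\psi)$ computes
$$
\tilde z=z+\hat\psi,\qquad v\in\arg\max_{v'\in\mathcal K}\langle\tilde z,v'\rangle,\qquad \chi=\frac{\|\tilde z\|^2}{\|\tilde z\|^2+D^2},
$$
and returns
$$
x^+=x+\chi(v-x),\qquad z^+=(1-\chi)\tilde z-\chi(v-x).
$$
The input will include a push along coordinate $i$ that is cubic in the shortfall. This replaces the constraint $x_i\ge\theta$, so linear optimization is only ever over $\mathcal K$.

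**4. Learning the anchor.** Multiplicative weights select among the anchors. The reward of an action, relative to that of $c$, is estimated from a gradient on the segment between them. The estimates may be unbounded, so we use the factor $1+X+X^2/2$ of Catoni (2012) in place of $e^X$.

> **Learn** (round $t$, step size $\eta$). Pick an anchor $j$ uniformly, and then one of two tasks uniformly.
>
> - *State task.* Draw $(q,W)$ and compute $s$ for $j=(i,\theta)$ at $x^j$. Obtain $\hat\nabla$ at $q$ by (2), and set
> $$(x^j,z^j)\leftarrow\mathrm{FW}\bigl(x^j,\ z^j,\ \eta\,W\odot\hat\nabla+\mu s^3Pe_i/\theta\bigr).$$
> The last summand is absent in class (B).
> - *Weight task.* Draw the action $a$ for $j$ at $x^j$, and $\tau$ uniform on $[0,1]$. Obtain $\hat\nabla$ at $c+\tau(a-c)$ by (2). With $X=\eta\langle\hat\nabla,a-c\rangle/D^2$, set $w_j\leftarrow w_j(1+X+X^2/2)$.

> **Algorithm 1: Anchored Frank-Wolfe.** Start with $(x^j,z^j)=(c,0)$ and $w_j=1$ for every anchor. In each round:
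>
> 1. Draw $j$ with probability $\pi_j=w_j/\sum_kw_k$, the action $a$ for $j$ at $x^j$, and $u$ uniform on $\mathbb B$. Play $\phi(a,u)$.
> 2. Run Learn with fresh randomness. If $Q>1$, repeat its query $Q$ times and use the average answer.

### 3.2 (Semi-)Bandit Feedback

The query point of Learn is feasible and is chosen before any feedback on $F_t$ arrives, so it can be played.

> **Algorithm 2: Anchored (Semi-)Bandit Frank-Wolfe.** Start as in Algorithm 1. In each round, with probability $\varepsilon$, run Learn and play its query point. Otherwise perform step 1 of Algorithm 1 and update nothing.

Both algorithms use at most one linear optimization and $\mathrm{poly}(d,\log\kappa)$ further arithmetic operations per round, apart from averaging the $Q$ answers.

## 4 $\alpha$-Regret Guarantees

Let $\rho$ be the probability of running Learn in a round. Thus $\rho=1$ for Algorithm 1, while $\rho=\varepsilon$ and $Q=1$ for Algorithm 2. Put $p=\rho/(2N)$, $\ell=1+\log N$, and
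$$
\nu=\frac{\omega\sigma}{\sqrt Q}\quad\text{(gradient oracle)},\qquad \nu=\frac{2d}{\varepsilon r}\cdot\frac{\omega\sigma}{\sqrt Q}\quad\text{(value oracle)}.
$$
We use the step size
$$
\eta=\min\Bigl\{\eta_0,\ \frac D\nu\sqrt{\frac{\ell}{3pT}}\Bigr\},\qquad \eta_0=\frac{\mu\xi^3}{M},
$$
with $\eta=\eta_0$ when $\sigma=0$. Define
$$
\mathcal R^u=2^{25}\,\frac{N\ell\,\omega^4\kappa^4d^6}{\rho\,\varepsilon^7}\,M+5D\nu\sqrt{\frac{N\ell\,T}{\rho}}.
$$

**Theorem 1.** *Under Assumption 1, in every class and with either oracle, Algorithm 1 satisfies $\mathbb E[\mathcal R_\alpha]\le\mathbb E[\mathcal R_{\alpha+\gamma}]\le\mathcal R^u$ with $\rho=1$.*

Appendix D contains the proof. Taking $Q=\lfloor T^\beta\rfloor$ gives regret $O(M+\sigma T^{(1-\beta)/2})$.

**Theorem 2.** *Under Assumption 1, in every class and with semi-bandit or bandit feedback, Algorithm 2 satisfies $\mathbb E[\mathcal R_\alpha]\le\mathbb E[\mathcal R_{\alpha+\gamma}]\le\mathcal R^u$ with $\rho=\varepsilon$.*

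Appendix E contains the proof. When $\sigma=0$, neither the algorithms nor their bounds depend on $T$.

**Table 2.** Coefficients in $\mathcal R^u$, up to absolute constants and logarithms of $d$ and $\kappa$. The four middle columns multiply $\sigma\sqrt{T/Q}$. The last column bounds the coefficient of $M$ in all four feedback models.

| Class | Full, $\nabla F$ | Semi-bandit | Full, $F$ | Bandit | Coefficient of $M$ |
|---|---|---|---|---|---|
| (A↓), (C), (D) | $D\sqrt d$ | $Dd$ | $\kappa d^{5/2}$ | $\kappa d^3$ | $\kappa^4d^{15}$ |
| (A) | $D\sqrt d$ | $Dd^2$ | $\kappa d^{9/2}$ | $\kappa d^6$ | $\kappa^4d^{31}$ |
| (B) | $Dd$ | $Dd$ | $\kappa d^2$ | $\kappa d^2$ | $\kappa^4d^{10}$ |

**Theorem 3.** *Let $d\ge16$, $\mathcal K=\{x\ge0:\sum_ix_i\le1\}$, $\alpha\ge1/4$ and $QT\ge d$. For every algorithm making at most $Q$ feasible queries per round, there are monotone linear functions and a bounded oracle satisfying Assumption 1 such that*
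$$
\mathbb E[\mathcal R_\alpha]\ge\frac1{512}\max\Bigl\{M,\ \min\bigl\{MT,\ \sigma\sqrt{T/Q}\bigr\}\Bigr\}.
$$
*For value oracles, $\sigma\sqrt{T/Q}$ may be replaced by $\sigma\sqrt{dT/Q}$.*

Appendix F contains the proof. These instances belong to every class, with $h=0$, and (semi-)bandit algorithms are a special case of $Q=1$. Hence the exponents in the last two columns of Table 1 are optimal. The powers of $d$ and $\kappa$ in Table 2 are not claimed to be optimal.

## A Details of Related Works

### A.1 Offline DR-submodular maximization

Bian et al. (2017) obtained the ratio $1-1/e$ for monotone functions, and Hassani et al. (2017) obtained $1/2$ over general convex sets. Mualem and Feldman (2023) showed that $(1-h)/4$ is tight in class (D). The hardness results exclude improvements by a constant, so they are consistent with our margins, which vanish as $d$ grows.

Without its anchor term, Lemma 4 reduces to known inequalities: those of Zhang et al. (2022) for (A), Hassani et al. (2017) for (C), and Zhang et al. (2024) and Pedramfar and Aggarwal (2024) for (D). Our proofs follow theirs and retain a term that is normally discarded. In class (A) we also change the weight function.

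In class (B), Aggarwal and Lu (2026) obtained $0.4013$ with feasible queries. Larger ratios, such as that of Aggarwal and Du (2026), use queries outside $\mathcal K$, which our model does not allow.

### A.2 Online DR-submodular maximization

Projected gradient methods have $\sqrt T$ regret with one gradient query per round (Chen et al., 2018; Zhang et al., 2022, 2024). In class (C) the query is at the action, so this is also a semi-bandit bound. In these settings, with one noisy query, we match the exponent using only linear optimization.

For classes (A) and (D), Pedramfar and Aggarwal (2024) obtained $T^{2/3}$ with semi-bandit feedback, $T^{3/4}$ with one noisy value query, $\sqrt T$ with two exact value queries, and $T^{4/5}$ with bandit feedback. For class (B), Lu et al. (2026) obtained the same one-query rates at ratio $1/e$, and Aggarwal and Lu (2026) did so at $0.4013$.

For smooth functions, Wan et al. (2023) obtained $\tilde O(T^{3/4})$ bandit regret in class (A), and $\tilde O(T^{2/3})$ for multilinear functions. The other value-feedback entries for (A), (C) and (D) in Table 1 are from Pedramfar et al. (2025).

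The closest ideas are in two papers on discrete bandits. Nikolaou and Terzi (2026) use the gap between $1-(1-1/k)^k$ and $1-1/e$ to pay for exploration under a cardinality constraint, and obtain $\sqrt T$ regret. Quinn and Aggarwal (2026) obtain horizon-independent regret for finite action families at any factor below that of a linearization. They bound the second moment of an observation by its mean, as Auer et al. (2002) do and as we do. They also create a gap for reserve prices by fixing one bidder's reserve, which is analogous to an anchor. Their main theorems do not cover DR-submodular functions over general convex sets, and their bound for continuous boxes is $O(T^{3/4})$.

Our Frank-Wolfe step is a variant of online Frank-Wolfe (Hazan and Kale, 2012). Garber and Kretzu (2022) also pair a feasible point with an infeasible iterate, and Weibel et al. (2025) give a potential-based analysis. The $\Omega(T^{3/4})$ lower bound for linear-oracle methods (Weibel et al., 2026) concerns $\alpha=1$ and does not apply here.

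## B Useful Lemmas

**Lemma 1** (known). *Let $F\in\mathcal F$ and $x,y\in[0,1]^d$.*

- *(a) $F$ is concave along non-negative directions, and $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$.*
- *(b) $\langle\nabla F(x),y-x\rangle\ge F(x\vee y)+F(x\wedge y)-2F(x)$.*
- *(c) $F(x\vee y)\ge(1-\|x\|_\infty)F(y)$.*

Part (a) is in Bian et al. (2017). Parts (b) and (c) are recorded as Lemmas 7 and 5 of Pedramfar et al. (2024).

**Lemma 2.** *Let $F\in\mathcal F$.*

- *(a) For $x,y\in[0,1]^d$ and $\delta\in[0,1)$, we have $F((1-\delta)x+\delta y)\ge(1-\delta)^2F(x)$.*
- *(b) If $\delta>0$ and $x+\delta\mathbb B\subseteq[0,1]^d$, then $\|P\nabla F(x)\|\le2F(x)/\delta$.*
- *(c) There is a point $o\in\mathcal K$, independent of $F$, with $\max_{\mathcal K}F\le4d^2F(o)$. In particular, $\sum_tV_t\le4d^2\,\mathrm{OPT}$.*

*Proof.* By Lemma 1(b) and non-negativity,
$$
\langle\nabla F(x),y-x\rangle\ge-2F(x)\qquad(x,y\in[0,1]^d).\tag{3}
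$$

(a) Let $f(\delta)=F((1-\delta)x+\delta y)$. Applying (3) at the point $(1-\delta)x+\delta y$ gives $(1-\delta)f'(\delta)\ge-2f(\delta)$. Hence $f(\delta)/(1-\delta)^2$ is non-decreasing.

(b) Take $y=x-\delta u$ in (3) and maximize over $u\in\mathbb B$.

(c) For each coordinate, choose one point of $\mathcal K$ maximizing it and one minimizing it. Let $o$ be the average of these $2d$ points. For $x\in\mathcal K$ and every $i$, we have $o_i\ge x_i/(2d)$ and $1-o_i\ge(1-x_i)/(2d)$. Therefore $o=\frac1{2d}x+(1-\frac1{2d})y$ for some $y\in[0,1]^d$, and (a) applies. ∎

For $F\in\mathcal F$ and $y\in[0,1]^d$, define
$$
m_i(F,y)=\min\{F(q):0\le q\le y,\ q_i=y_i\}.
$$

**Lemma 3.** *We have $0\le m_i(F,y)\le F(y)\le\sum_{k=1}^dm_k(F,y)$. Moreover, if $0\le q\le y$ and $q_i\ge\delta y_i$ with $\delta\in[0,1]$, then $F(q)\ge\delta\,m_i(F,y)$.*

*Proof.* The first two inequalities are immediate. Let $q^{(k)}$ attain $m_k(F,y)$. The join of $q^{(1)},\dots,q^{(d)}$ is $y$, so Lemma 1(a) and non-negativity give $F(y)\le\sum_kF(q^{(k)})$.

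The last claim is clear if $y_i=0$. Otherwise, let $q'$ be $q$ with its $i$-th coordinate raised to $y_i$. Concavity in that coordinate and non-negativity give $F(q)\ge(q_i/y_i)F(q')\ge\delta\,m_i(F,y)$. ∎

## C Offline

Fix an anchor and $x\in\mathcal K$. For $G\in\mathcal F$, put
$$
g=\mathbb E[W\odot\nabla G(q)].
$$
Outside class (B), let $\lambda=4d\gamma$. Thus $\lambda=1/(48d^2)$ in class (A), and $\lambda=1/16$ in (A↓), (C) and (D).

**Lemma 4.** *Let $(G,\mathcal K)$ belong to class (A), (A↓), (C) or (D), and let $y\in\mathcal K$ match the anchor $(i,\theta)$. Then*
$$
\Bigl(\alpha-\frac\lambda{2d}\Bigr)G(y)+\lambda(1-s)\,m_i(G,y)-G(a)\le\langle g,y-x\rangle.
$$

*Proof.* Write $\bar m=(1-s)m_i(G,y)$. Matching gives
$$
0\le b\le x\wedge y,\qquad b_i\ge(1-s)y_i/2.\tag{4}
$$
If $G$ is monotone, then $\nabla G\ge0$. Concavity along non-negative directions then gives, for $q,y'\in[0,1]^d$,
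$$
\langle\nabla G(q),v\rangle\ge G(q\vee y')-G(q)\ge G(y')-G(q)\qquad\text{whenever }v\ge(y'-q)\vee0.\tag{5}
$$

**Case (A).** Let $f(\tau)=G(\tau x)$ and $\zeta=1/(2d)$. By (4), we may apply (5) with $q=\tau x$, $y'=y$ and $v=y-\tau b$. This gives
$$
\langle\nabla G(\tau x),y-x\rangle\ge G(y)-f(\tau)-f'(\tau)+\tau b_i\,\partial_iG(\tau x).\tag{6}
$$
The last term is non-negative. Applying (5) with $y'=v=y_ie_i$ gives $y_i\partial_iG(\tau x)\ge m_i(G,y)-f(\tau)$. Since $f$ is non-negative and non-decreasing, (4) yields
$$
b_i\,\partial_iG(\tau x)\ge\tfrac12\bigl(\bar m-f(\zeta)\bigr)_+\qquad(\tau\le\zeta).
$$
The weight $W(\tau)=e^{\tau-1}-\lambda e^{\tau-\zeta}\mathbf 1[\tau<\zeta]$ is at least $1/e-1/48>1/3$. It satisfies
$$
\int_0^1W\,d\tau\ge1-\frac1e-\lambda\zeta,\qquad \int_0^\zeta\frac\tau2\,W\,d\tau\ge\frac{\zeta^2}{12}=\lambda,
$$
and
$$
\int_0^1W\,(f+f')\,d\tau=f(1)-\lambda f(\zeta)-(e^{-1}-\lambda e^{-\zeta})f(0)\le f(1)-\lambda f(\zeta).
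$$
Integrating (6) against $W$, we obtain
$$
\langle g,y-x\rangle\ge(\alpha-\lambda\zeta)G(y)-G(x)+\lambda\bigl[f(\zeta)+(\bar m-f(\zeta))_+\bigr].
$$
The bracket is at least $\bar m$, as required.

**Case (A↓).** Let $q(\tau)=b+\tau(x-b)$ and $f(\tau)=G(q(\tau))$. By (4), inequality (5) applies with $y'=y$ and $v=y-b$. Hence
$$
\langle\nabla G(q(\tau)),y-x\rangle\ge G(y)-f(\tau)-f'(\tau).
$$
Integrating against $e^{\tau-1}$ gives $\langle g,y-x\rangle\ge\alpha G(y)-G(x)+G(b)/e$. By (4) and Lemma 3, $G(b)/e\ge\bar m/(2e)\ge\lambda\bar m$.

**Case (C).** By (4) and Lemma 3, $G(x\wedge y)\ge\bar m/2$. Lemma 1(b) and monotonicity then give
$$
\langle g,y-x\rangle\ge\tfrac12G(y)+\tfrac14\bar m-G(x).
$$

**Case (D).** For $\delta\in[0,1/2]$, let $q(\delta)=(1-\delta)\underline u+\delta x$ and $f(\delta)=G(q(\delta))$. Then
$$
1-\|q(\delta)\|_\infty\ge(1-\delta)(1-h),\qquad q(\delta)\wedge y\ge\delta b,
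$$
and $y-x=(y-q(\delta))-(1-\delta)(x-\underline u)$. Lemma 1(b), Lemma 1(c), Lemma 3 and (4) give
$$
\langle\nabla G(q(\delta)),y-x\rangle\ge(1-\delta)(1-h)G(y)+\frac\delta2\bar m-2f(\delta)-(1-\delta)f'(\delta).
$$
Integrate over $[0,1/2]$ against $\frac1{4(1-\delta)^3}$. The substitution $\tau=2\delta$ shows that the left side becomes $\langle g,y-x\rangle$. On the right side,
$$
\int_0^{1/2}\frac{d\delta}{4(1-\delta)^2}=\frac14,\qquad\int_0^{1/2}\frac{\delta\,d\delta}{8(1-\delta)^3}=\frac1{16},\qquad
\frac{2f+(1-\delta)f'}{4(1-\delta)^3}=\Bigl(\frac f{4(1-\delta)^2}\Bigr)'.
$$
Thus $\langle g,y-x\rangle\ge\alpha G(y)+\bar m/16-G(a)+G(\underline u)/4$, which implies the claim. ∎

For class (B) we use the following result. It is the "feasible first-order comparison" theorem in Section 3.3 of Aggarwal and Lu (2026), written coordinate by coordinate.

**Lemma 5** (Aggarwal and Lu, 2026). *Let $\mathcal K$ be downward-closed and contain $0$. For each $x\in\mathcal K$ there are an explicit random action $a\in[0,x]$ and explicit positive measures $\Pi_{x,1},\dots,\Pi_{x,d}$ on the box $[0,x]$, each of mass at most $1$, such that for all $G\in\mathcal F$ and $y\in\mathcal K$,*
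$$
\alpha_*G(y)-\mathbb E\,G(a)\le\sum_{k=1}^d(y_k-x_k)\int\partial_kG\,d\Pi_{x,k},\qquad\text{where }\alpha_*>0.40130636.
$$

To check the mass bound, we use their notation in this paragraph only. Their vector is $\lambda[q_s+\ell\nabla G(x)+b_sh]$, where $0<\lambda\le1$, $\ell,b_s>0$ and $\ell+b_s=(e^{0.398}-1)/e<1/e$. Coordinate $k$ of $q_s$ integrates $\partial_kG$ along a path with total weight at most $1-1/e$. Coordinate $k$ of $h$ is $x_k$ times an average of $\partial_kG$ over two segments. The total mass is therefore at most $1$.

Our rule in class (B) uses this action $a$. For the probe, draw $k$ uniformly from $[d]$, draw $q$ from $\Pi_{x,k}$ normalized to a probability measure, and set $W=d\,\Pi_{x,k}([0,x])\,e_k$. Since $\alpha+2\gamma=0.401306<\alpha_*$, Lemma 5 gives
$$
(\alpha+2\gamma)G(y)-\mathbb E\,G(a)\le\langle g,y-x\rangle.\tag{7}
$$

## D Proof of Theorem 1

Averaging $Q$ answers replaces $\sigma^2$ by $\sigma^2/Q$ in Assumption 1. Indeed, the errors are martingale differences, which settles the gradient case. For a value $F=F_t(x)\le M$, the second moment of the average is at most
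$$
F^2+(MF+\sigma^2-F^2)/Q\le MF+\sigma^2/Q.
$$

The lemmas below hold for both algorithms. In each round, a given task is performed for a given anchor with probability $p$, independently of the past. Define
$$
S_t=d^2\Lambda^2MV_t+\nu^2.
$$

**Lemma 6** (smoothing). *The function $G_t$ belongs to $\mathcal F$ and is monotone if $F_t$ is. On $\mathcal K$ it satisfies $(1-\varepsilon)^2F_t\le G_t\le V_t$. Conditionally on the past and on all draws preceding $u$, the estimate (2) at $q\in\mathcal K$ satisfies*
$$
\mathbb E\hat\nabla=P\nabla G_t(q),\qquad\|\mathbb E\hat\nabla\|\le\Lambda V_t/\omega,\qquad\mathbb E\|\hat\nabla\|^2\le S_t/\omega^2.
$$

*Proof.* For $u\in\mathbb B$, the map $\phi(\cdot,u)$ preserves order and maps both the cube and $\mathcal K$ into themselves. Also $\nabla G_t(x)=(1-\varepsilon)\mathbb E\nabla F_t(\phi(x,u))$. Together with Lemma 2(a), this proves the claims about $G_t$.

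Unbiasedness is immediate for gradient oracles. For value oracles it follows from the divergence theorem on a ball of radius $\varepsilon r/2$ in $\mathcal L_0$:
$$
\mathbb E_{u\sim\text{ball}}\,P\nabla F_t(\phi(q,u))=\frac{2d'}{\varepsilon r}\,\mathbb E_{u\sim\text{sphere}}\bigl[F_t(\phi(q,u))\,u\bigr].
$$
Since $\phi(q,u)+\frac{\varepsilon r}2\mathbb B\subseteq\mathcal K$, Lemma 2(b) gives $\|P\nabla F_t(\phi(q,u))\|\le4V_t/(\varepsilon r)=\Lambda V_t/\omega$. This bounds the mean.

The second moment is at most $(\Lambda V_t/\omega)^2+\sigma^2/Q$ for a gradient oracle, and at most $(\frac{2d}{\varepsilon r})^2(MV_t+\sigma^2/Q)$ for a value oracle. In each case this is at most $S_t/\omega^2$. ∎

**Lemma 7** (one Frank-Wolfe step). *Fix $x,y\in\mathcal K$ and $z\in\mathbb R^d$, and let $\Phi(x,z)=\|x+z-y\|^2+\|z\|^2$. Let $\hat\psi$ be a square-integrable random vector whose mean $\psi$ satisfies $\|\psi\|\le D/8$. Then $(x^+,z^+)=\mathrm{FW}(x,z,\hat\psi)$ satisfies*
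$$
\langle\psi,y-x\rangle\le\tfrac12\bigl(\Phi(x,z)-\mathbb E\Phi(x^+,z^+)\bigr)+\mathbb E\|\hat\psi\|^2+2D^{2/3}\|\psi\|^{4/3}.
$$

*Proof.* Write $Z=\|\tilde z\|$ and $H=\|\psi\|$. Expanding the squares gives
$$
\Phi(x,\tilde z)-\Phi(x,z)=2\langle\hat\psi,x-y\rangle+4\langle\hat\psi,z\rangle+2\|\hat\psi\|^2.
$$
Next, $x^++z^+=x+(1-\chi)\tilde z$, and $\langle\tilde z,v-y\rangle\ge0$ by the choice of $v$. Hence
$$
\begin{aligned}
\Phi(x^+,z^+)-\Phi(x,\tilde z)&=-4\chi Z^2-2\chi\langle\tilde z,v-y\rangle+\chi^2\bigl(Z^2+\|\tilde z+v-x\|^2\bigr)\\
&\le-4\chi Z^2+3\chi^2(Z^2+D^2)=-\frac{Z^4}{Z^2+D^2}.
\end{aligned}
$$
Moreover, $\langle\psi,z\rangle\le\langle\psi,z+\psi\rangle=\mathbb E\langle\psi,\tilde z\rangle\le H\,\mathbb EZ$. Adding the two displays and taking expectations gives
$$
\mathbb E\Phi(x^+,z^+)-\Phi(x,z)\le2\langle\psi,x-y\rangle+2\mathbb E\|\hat\psi\|^2+\mathbb E\Bigl[4HZ-\frac{Z^4}{Z^2+D^2}\Bigr].
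$$
If $Z\ge D$, the bracket is at most $4HZ-Z^2/2\le0$. If $Z\le D$, it is at most $4HZ-Z^4/(2D^2)$, whose maximum over $Z\ge0$ is $3H(2HD^2)^{1/3}\le4D^{2/3}H^{4/3}$. Rearranging proves the lemma. ∎

**Lemma 8** (one anchor). *Let $y\in\mathcal K$ match the anchor $j$. Let $x_t$ be the point $x^j$ at the start of round $t$, let $s_t$ be its shortfall, and let $g_t$ be the vector $g$ of Appendix C for $G_t$ at $x_t$. Then*
$$
\mathbb E\sum_{t=1}^T\bigl(\langle g_t,y-x_t\rangle+s_tV_t\bigr)\le\frac{D^2}{2p\eta}+\sum_{t=1}^T\Bigl(2\eta S_t+\frac54\xi V_t\Bigr).
$$

*Proof.* Put $\Gamma=\mu/\eta$. Since $\eta\le\eta_0$,
$$
V_t\le M\le\xi^3\Gamma.\tag{8}
$$
Condition on the past and on the state task being chosen for $j$, and drop the index $t$. The input to FW and its mean are
$$
\hat\psi=\eta\bigl(W\odot\hat\nabla+\Gamma s^3Pe_i/\theta\bigr),\qquad \psi=\eta\bigl(Pg+\Gamma s^3Pe_i/\theta\bigr).
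$$
For the mean we used Lemma 6 and the fact that $W$ is scalar outside class (B). In class (B), $\mathcal K$ contains the box $[0,c]$, so $P$ is the identity.

If $s>0$, then $\langle Pe_i,y-x\rangle/\theta=(y_i-x_i)/\theta\ge s$. Therefore
$$
\langle\psi,y-x\rangle/\eta\ge\langle g,y-x\rangle+\Gamma s^4.\tag{9}
$$
By (1) and $\theta\ge\varepsilon c_i/2$, we have $\|Pe_i\|/\theta\le\Lambda$. Lemma 6, (8) and $D\Lambda\ge1$ now give
$$
\|\psi\|\le\eta\Lambda(V+\Gamma s^3)\le2\mu\Lambda\le D/8,
$$
so Lemma 7 applies. We bound its two error terms.

By convexity and (8),
$$
(V+\Gamma s^3)^{4/3}\le2^{1/3}\bigl(V^{4/3}+\Gamma^{4/3}s^4\bigr)\le(2\Gamma)^{1/3}(\xi V+\Gamma s^4).
$$
It follows that
$$
\frac2\eta D^{2/3}\|\psi\|^{4/3}\le2(2\mu D^2\Lambda^4)^{1/3}(\xi V+\Gamma s^4)=\tfrac12(\xi V+\Gamma s^4).\tag{10}
$$
By Lemma 6 and $s\le1$,
$$
\frac1\eta\mathbb E\|\hat\psi\|^2\le2\eta S+2\mu\Lambda^2\Gamma s^6\le2\eta S+\tfrac14\Gamma s^4.\tag{11}
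$$
Finally, Young's inequality and (8) give
$$
sV\le\tfrac14\Gamma s^4+\tfrac34\Gamma^{-1/3}V^{4/3}\le\tfrac14\Gamma s^4+\tfrac34\xi V.\tag{12}
$$
Combine Lemma 7 with (9)–(12). The terms in $\Gamma s^4$ cancel, leaving
$$
\langle g,y-x\rangle+sV\le\frac{\Phi(x,z)-\mathbb E\Phi(x^+,z^+)}{2\eta}+2\eta S+\frac54\xi V.
$$

Let $\Phi_t$ be the potential of anchor $j$ at the start of round $t$. Its state is updated with probability $p$ and is otherwise unchanged. The numerator above therefore equals $\mathbb E[\Phi_t-\Phi_{t+1}\mid\text{past}]/p$. Take expectations, sum over $t$, and use $\Phi_1\le D^2$ and $\Phi_{T+1}\ge0$. ∎

Let $A_{t,j}$ be the expectation of $G_t(a)$, given the past, for the action $a$ of anchor $j$ at the start of round $t$. Let $\pi_t$ be the distribution over anchors at that time, and put $\bar A_t=\sum_j\pi_{t,j}A_{t,j}$.

**Lemma 9** (choosing the anchor). *For every anchor $j$,*
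$$
\mathbb E\sum_{t=1}^T(A_{t,j}-\bar A_t)\le\frac{D^2\log N}{p\eta}+\eta\sum_{t=1}^TS_t.
$$

*Proof.* Let $X_{t,k}$ be the number $X$ computed in round $t$ if the weight task is performed for anchor $k$, and let it be $0$ otherwise. We have
$$
\int_0^1\langle P\nabla G_t(c+\tau(a-c)),a-c\rangle\,d\tau=G_t(a)-G_t(c).
$$
Lemma 6 therefore gives
$$
\mathbb E[X_{t,k}\mid\text{past}]=\frac{p\eta}{D^2}\bigl(A_{t,k}-G_t(c)\bigr),\qquad\mathbb E[X_{t,k}^2\mid\text{past}]\le\frac{p\eta^2S_t}{D^2}.\tag{13}
$$

For real $X$, the numbers $1\pm X+X^2/2$ are positive and have product $1+X^4/4\ge1$. Hence
$$
\log(1+X+X^2/2)\ge-\log(1-X+X^2/2)\ge X-X^2/2.
$$
The final weight of $j$ is at most the final total weight. Taking logarithms,
$$
\sum_t\bigl(X_{t,j}-\tfrac12X_{t,j}^2\bigr)\le\log N+\sum_t\sum_k\pi_{t,k}\bigl(X_{t,k}+\tfrac12X_{t,k}^2\bigr).
$$
Take expectations and apply (13). The terms $G_t(c)$ cancel, and dividing by $p\eta/D^2$ proves the lemma. ∎

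*Proof of Theorem 1.* Let $y^*$ attain $\mathrm{OPT}$, and put $y=(1-\varepsilon)y^*+\varepsilon c$. Lemmas 2(a) and 6 give
$$
\sum_tG_t(y)\ge(1-\varepsilon)^4\,\mathrm{OPT}\ge(1-4\varepsilon)\,\mathrm{OPT}.\tag{14}
$$

Suppose first that the class is not (B). By Lemma 3, some coordinate $i$ satisfies
$$
\sum_tm_i(G_t,y)\ge\frac1d\sum_tG_t(y).
$$
By (1), $\varepsilon c_i\le y_i\le\min\{1,(1+\kappa)c_i\}$. Hence $y$ matches an anchor $j=(i,\theta)\in\mathcal J$. This anchor is not random, because the adversary is oblivious.

Sum Lemma 4 over the rounds for this anchor. Since $\lambda\,m_i(G_t,y)\le V_t$ and $\lambda/(2d)=2\gamma$, we obtain
$$
\sum_tA_{t,j}\ge(\alpha+2\gamma)\sum_tG_t(y)-\sum_t\bigl(\langle g_t,y-x_t\rangle+s_tV_t\bigr).
$$
In class (B), the same inequality holds for the dummy anchor by (7). In every class, Lemmas 8 and 9 now give
$$
\mathbb E\sum_t\bar A_t\ge(\alpha+2\gamma)\sum_tG_t(y)-\frac{D^2\ell}{p\eta}-\sum_t\Bigl(3\eta S_t+\frac54\xi V_t\Bigr).
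$$

Since $\eta\le\eta_0$, $\xi d\le1$ and $D\Lambda\ge1$,
$$
3\eta d^2\Lambda^2M\le\frac{3\xi^3d^2}{128D^2\Lambda^2}\le\frac34\xi.
$$
The last sum is therefore at most $3\eta\nu^2T+2\xi\sum_tV_t$. By Lemma 2(c), $2\xi\sum_tV_t\le\varepsilon\,\mathrm{OPT}$.

The choice of $\eta$ gives
$$
\frac{D^2\ell}{p\eta}+3\eta\nu^2T\le\frac{D^2\ell}{p\eta_0}+2D\nu\sqrt{\frac{3\ell T}p}\le\mathcal R^u,
$$
where we used $p=\rho/(2N)$ and
$$
D^2/\eta_0=128(D\Lambda)^4M/\xi^3=2^{24}\omega^4\kappa^4d^6\varepsilon^{-7}M.
$$
Together with (14) and $\alpha+2\gamma\le1$, this proves for both algorithms that
$$
\mathbb E\sum_t\bar A_t\ge(\alpha+2\gamma-5\varepsilon)\,\mathrm{OPT}-\mathcal R^u.\tag{15}
$$
In Algorithm 1, $\mathbb E[F_t(y_t)\mid\text{past}]=\bar A_t$. Since $5\varepsilon\le\gamma$, the theorem follows. ∎

## E Proof of Theorem 2

Rewards in exploration rounds are non-negative, so Algorithm 2 satisfies $\mathbb E[F_t(y_t)\mid\text{past}]\ge(1-\varepsilon)\bar A_t$. By (15) with $\rho=\varepsilon$,
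$$
\mathbb E\sum_tF_t(y_t)\ge(1-\varepsilon)(\alpha+2\gamma-5\varepsilon)\,\mathrm{OPT}-\mathcal R^u\ge(\alpha+2\gamma-6\varepsilon)\,\mathrm{OPT}-\mathcal R^u.
$$
Since $6\varepsilon=\gamma$, this is the claim. ∎

## F Proof of Theorem 3

For the bound in terms of $M$, choose $I$ uniformly from $[d]$. Take $F_1(x)=Mx_I$, let all later functions be zero, and use exact oracles. The first action is independent of $I$, so the expected regret is at least $M(1/4-1/d)\ge3M/16$.

For the other bound, assume $\sigma>0$. We use the change-of-measure argument of Auer et al. (2002). Let $n=QT$. In instance $i\in[k]$, every function is $\Delta x_i$. In instance $0$, every function is zero. The oracles use independent noise, as follows.

- *Value oracle.* Take $k=d$ and $\Delta=\min\{M,\frac\sigma8\sqrt{d/n}\}$. The answer lies in $\{-\sigma,\sigma\}$ and has the correct mean.
- *Gradient oracle.* Take $k=16$ and $\Delta=\min\{M,\sigma/(32\sqrt n)\}$. The first 16 coordinates of the answer are independent, lie in $\{-\sigma/4,\sigma/4\}$, and have the correct means. The other coordinates are zero.

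Both oracles are well defined, because $n\ge d$, and both satisfy Assumption 1.

Let $\mathbb P_i$ be the law of the interaction in instance $i$. The relative entropy of a fair sign with respect to a sign of mean $\delta\le1/2$ is $-\frac12\log(1-\delta^2)\le\delta^2$. For value oracles, every query $x$ satisfies $\sum_ix_i^2\le1$, so the chain rule gives
$$
\frac1k\sum_{i=1}^k\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{n\Delta^2}{d\sigma^2}\le\frac1{64}.
$$
For gradient oracles, each divergence is at most $n(4\Delta/\sigma)^2\le1/64$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is at most $1/8$ in both cases.

Since $\sum_t[y_t]_i\in[0,T]$ and $\sum_i[y_t]_i\le1$,
$$
\frac1k\sum_{i=1}^k\mathbb E_i\sum_t[y_t]_i\le\frac1k\sum_{i=1}^k\mathbb E_0\sum_t[y_t]_i+\frac T8\le\frac{3T}{16}.
$$
Each instance $i\in[k]$ has $\mathrm{OPT}=\Delta T$. One of them therefore has expected $\alpha$-regret at least $(\frac14-\frac3{16})\Delta T=\Delta T/16$. Substituting the two values of $\Delta$ completes the proof. ∎
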